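\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\pa}{\partial}
\newcommand{\f}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\mH}{\mathcal H}
\newcommand{\mA}{\mathcal A}
\newcommand{\mR}{\mathcal R}
\newcommand{\mF}{\mathcal F}
\newcommand{\mI}{\mathcal I}
\newcommand{\mM}{\mathcal M}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Sharp Working Times of Vertex Controls for the Wave Equation on Graphs with Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
The wave equation on a ring with two attached edges and delta-prime vertex conditions is known to be exactly controllable by one boundary and one internal control. We determine, up to the cases of equality, for how long each control has to be switched on. Let $L$ be the total length of the graph. If the boundary control acts on an interval longer than $2L$, the threshold for the internal control is an explicit combination of greatest common divisors of the lengths. It is zero when two particular ratios are irrational, although this control cannot be removed. More generally, on a finite graph with real self-adjoint vertex conditions, vertex controls that give exact controllability in some time still give it when used one at a time. This holds in every time $T>2L$ and in no time $T<2L$. No regularity is lost, and the potential is any real $L^2$ function.

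\section{Introduction}

Exact controllability of a network of strings usually requires several controls. A tree with Dirichlet ends needs them at all boundary vertices but one, and a graph with cycles cannot be exactly controlled from its boundary, see \cite{AI}, \cite{DZ}, \cite{LLS}. A single boundary control can give spectral controllability in time greater than twice the total length \cite{DZ}, but on such graphs it does not reach the whole energy space.

Internal controls remove this obstruction. Avdonin and Zhao \cite{AZ} used them on general graphs with Kirchhoff--Neumann conditions, and rougher controls were treated in \cite{AE}. Avdonin, Edward and Leugering \cite{AEL} considered delta-prime conditions on a ring with two attached edges, and left general graphs open. A geometric criterion for distributed controls was found in \cite{ADJL}, and criteria of Hautus type for hyperbolic systems in \cite{CFMS}. In these results the controls are allowed to act simultaneously throughout the control time. Switching between controls was studied in \cite{Z}, for one string in \cite{G}, and for the stabilization of stars in \cite{GS}.

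Here we ask how long each control is really needed. For the system of \cite{AEL} we keep the controls, the spaces and every control time above the bound found there, and we obtain the optimal working times. On general graphs we show that the controls need never act together. For rationally independent lengths, on connected graphs without loops or vertices of degree two, all controls except a main one may be confined to arbitrarily short prescribed intervals. We know of no earlier results of this kind for graphs with cycles.

Several tools are borrowed. Delay operators and modules over rings of delays were applied to networks in \cite{DZ} and \cite{WM}. Our window lengths are analogues of the Hermite indices of finite-dimensional control theory. The potential is handled by compactness and uniqueness, as in \cite{BLR}. We also use dimension counting over F{\o}lner sets, as in \cite{El}, and the greedy argument of Edmonds \cite{Ed}.

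\section{Problem statement}

The graph $\Omega$ of \cite{AEL} has edges $e_1(v_1,v_2)$, $e_2(v_2,v_3)$, $e_3(v_2,v_3)$, $e_4(v_3,v_4)$ of lengths $l_1,\dots,l_4$. We write $u_j=u|_{e_j}$, and $\pa u_j(v)$ for the derivative along $e_j$ pointing away from $v$. For real $q\in L^2(\Omega)$ consider
\begin{gather}
u_{tt}-u_{xx}+q(x)u=0,\qquad u(\cdot,0)=u_t(\cdot,0)=0,\label{wave}\\
u_1(v_1,t)=f_1(t),\qquad u_4(v_4,t)=0,\\
\pa u_2-\pa u_1=f_2(t),\quad \pa u_3=\pa u_1,\quad u_1+u_2+u_3=0\quad\text{at }v_2,\label{v2}\\
\pa u_2=\pa u_3=\pa u_4,\quad u_2+u_3+u_4=0\quad\text{at }v_3,\label{v3}
\end{gather}
with $f_1\in H^1_0(0,T)$ and $f_2\in L^2(0,T)$. Let $\mH=L^2(\Omega)$. Let $\mH^1_0$ consist of the edgewise $H^1$ functions whose values at each vertex sum to zero.

A \emph{schedule} is a family $E=(E_j)$ of measurable subsets of $(0,T)$, one for each control. It is \emph{elementary} if each $E_j$ is a finite union of intervals. Let $\mF(E)$ be the closed space of controls with $f_j=0$ a.e.\ outside $E_j$. We call $E$ \emph{sufficient} if for every $(\phi^1,\phi^2)\in\mH^1_0\times\mH$ there is ${\bf f}\in\mF(E)$ with
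$$u^{\bf f}(\cdot,T)=\phi^1,\qquad u^{\bf f}_t(\cdot,T)=\phi^2 .$$
By the open mapping theorem one can then take $\|{\bf f}\|\le C(\|\phi^1\|_{\mH^1_0}+\|\phi^2\|_{\mH})$. Exact controllability in time $T$ means that the schedule $E_j=(0,T)$ is sufficient. The \emph{working time} of $f_j$ is the measure of the set $\{f_j\ne0\}$.

The greatest common divisor of positive reals is the largest number of which all are integer multiples, and is $0$ if there is none. Put
$$L=\sum l_j,\qquad c=l_2+l_3,\qquad T_*=\max\{l_1+\max(l_2,l_3),\ l_4+\min(l_2,l_3)\},$$
\begin{equation}\label{tau2}
\tau_2^*=\gcd(c,2l_2)+\gcd(c,2l_4)+\gcd(2c,2l_2,c+2l_4)-2\gcd(c,2l_2,2l_4).
\end{equation}
A second number $\tau_1^*$, also depending only on the lengths, is defined after \eqref{dK} below.

\begin{thm}\label{thm1}
For System \eqref{wave}--\eqref{v3}, with arbitrary lengths, the following hold.

a) Let $T>2T_*$, and let $\tau_1,\tau_2\le T$ satisfy
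\begin{equation}\label{three}
\tau_1>\tau_1^*,\qquad \tau_2>\tau_2^*,\qquad \tau_1+\tau_2>2L.
\end{equation}
Then there is a sufficient elementary schedule with $|E_1|\le\tau_1$ and $|E_2|\le\tau_2$.

b) There is a state in $\mH^1_0\times\mH$ such that the working times $\tau_1,\tau_2$ of any controls reaching it, in any time, satisfy \eqref{three} with $\ge$ in place of $>$.

c) Any two intervals with $|I_1|>2L-\tau_2^*$ and $|I_2|>\tau_2^*$ form a sufficient schedule, wherever they are placed. In particular they may be disjoint when $T>2L$.

d) $\tau_2^*=0$ if and only if $l_2/l_3$ and $l_4/(l_2+l_3)$ are irrational. If the four lengths are rationally independent, then also $\tau_1^*=0$.
\end{thm}

Theorem 1 of \cite{AEL} asserts exact controllability for $T\ge2T_*$, with no restriction on the working times. (The endpoint has to be excluded in general, see Remark 2.) In that construction, where $l_2\ge l_3$, the internal control occupies an interval of length $2\max(l_2,l_3+l_4)$. By a) and b), the infimum of $|E_2|$ over sufficient schedules is $\max(2L-T,\tau_2^*)$ for every $T>2T_*$.

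Theorem \ref{thm1} rests on results for an arbitrary graph with $N$ edges and total length $L$. Let $u|_V,\pa u|_V\in\R^{2N}$ collect the values and derivatives at the $2N$ ends of the edges. Fix a subspace $Y\subset\R^{2N}$ with orthogonal projection $P$, and a symmetric operator $\Lambda$ on $Y$. Write $[r]=\{1,\dots,r\}$ and fix $D\subset[r]$. We supplement \eqref{wave} with
\begin{equation}\label{gen}
(I-P)u|_V=\sum_{j\in D}f_j(t)b_j,\qquad P\pa u|_V-\Lambda Pu|_V=\sum_{j\in[r]\setminus D}f_j(t)b_j .
\end{equation}
For $j\in D$ we take $b_j\in Y^\perp$ and $f_j\in H^1_0(0,T)$. For the other $j$ we take $b_j\in Y$ and $f_j\in L^2(0,T)$. The space $\mH^1_0$ is now defined by $\phi|_V\in Y$. This covers all real self-adjoint vertex conditions. Delta-prime conditions, as in \eqref{v3}, have $\Lambda=0$ and values summing to zero at the vertex. Kirchhoff--Neumann (KN) conditions have $\Lambda=0$ and equal values.

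Put $\beta_j(\f)=b_j\cdot\pa\f|_V$ for $j\in D$, and $\beta_j(\f)=-b_j\cdot\f|_V$ otherwise. For $K\subset[r]$, let $n_K(k)$ be the dimension of the space of solutions of
$$-\f''=k^2\f,\qquad \f|_V\in Y,\qquad \pa\f|_V\in Y^\perp,\qquad \beta_j(\f)=0\quad(j\in K).$$
The density of these modes, which the controls in $K$ do not see, is
\begin{equation}\label{dK}
d(K)=\lim_{X\to\infty}\frac{2\pi}{X}\sum_{0<k<X}n_K(k).
\end{equation}
It does not involve $q$ or $\Lambda$. Lemma \ref{dens} shows that the limit exists and computes it algebraically. We have $d(\emptyset)=2L$. For the ring we set $\tau_1^*=d(\{2\})$, and we shall see that $\tau_2^*=d(\{1\})$.

\begin{thm}\label{thm2} (Working times)
For each $T>0$ there is a function $\rho_T$ on the subsets of $[r]$, independent of $q$ and $\Lambda$, with $\rho_T(\emptyset)=0$,
\begin{equation}\label{rho}
\rho_T(\{j\})=\min\{T,\,2L-d(\{j\})\},\qquad\text{and}\qquad \rho_T(K)=2L-d(K)\ \text{ when }T>2L,
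\end{equation}
and with the following properties.

a) Suppose System \eqref{wave}, \eqref{gen} is exactly controllable in time $T$, and
\begin{equation}\label{poly}
\sum_{j\in K}\tau_j>2L-\rho_T([r]\setminus K)\qquad\text{for all nonempty }K\subset[r].
\end{equation}
Then there is a sufficient elementary schedule with $|E_j|\le\tau_j$ for all $j$.

b) There is a state in $\mH^1_0\times\mH$, independent of $T$, such that the working times of any controls reaching it in time $T$ satisfy \eqref{poly} with $\ge$ in place of $>$.
\end{thm}

\begin{thm}\label{thm3} (One control at a time)
Suppose System \eqref{wave}, \eqref{gen} is exactly controllable in some time. The numbers $t_j=d([j-1])-d([j])$ are nonnegative and sum to $2L$. Any intervals with $|I_j|>t_j$ form a sufficient schedule. Thus in any time $T>2L$ the controls can be used one after another, with $r-1$ fixed switching instants. If $T<2L$, some state cannot be reached by any controls of which at most one is nonzero at almost every instant.
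\end{thm}

The last theorem supplies controls to which these results apply. An \emph{edge control} at an end $h$ is a jump in $\pa u_h$ at a delta-prime vertex, as in \eqref{v2}, or a jump in $u_h$ at a KN vertex. Its vector $b_j$ is the projection of the $h$-th coordinate vector onto $Y$ or $Y^\perp$, respectively.

\begin{thm}\label{thm4}
Let $\Omega$ be connected, with no edge joining a vertex to itself. Let each vertex carry delta-prime or KN conditions. Let $v_1$ be a delta-prime vertex at which the values of $u$ sum to $f_1$.

a) Number the vertices so that each $v_i$, $i>1$, is adjacent to an earlier one. At each vertex place edge controls on all but one of the edges leading to later vertices. Then the system is exactly controllable in any time $T>2L$.

b) If no vertex has degree two and the lengths are rationally independent, then $d(\{1\})=0$. Hence, for any family of controls that contains $f_1$ and gives exact controllability, it suffices to use $f_1$ on an interval longer than $2L$ and each other control on an arbitrary nonempty open interval.
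\end{thm}

The placement in a) is that of \cite{AZ}, where KN vertices are treated.

Section 3.1 reduces the forward problem to a difference equation. Section 3.2 shows the main idea on a star, and Section 3.3 develops it for all graphs. The general theorems are proved in Sections 3.4 and 3.5, and Theorem \ref{thm1} in Section 3.6.

\section{Proofs.}
\subsection{Forward problem.}

For an end $h$, let $\bar h$ be the other end of its edge, $l_h$ the length of the edge, and $y$ the distance from $h$. Extend $u$ by zero to $t<0$ and put $z=(u_t-\pa u)|_V$. Integration along characteristics gives
\begin{equation}\label{char}
(u_t-u_y)(y,t)=z_h(t-y)-\int_0^yq(s)u(s,t-y+s)\,ds .
\end{equation}
Define
$$(Jz)_h(t)=z_{\bar h}(t-l_h),\qquad S=2P-I,\qquad \mA=I-SJ,\qquad B=(b_1,\dots,b_r).$$
The matrix $S$ is symmetric and orthogonal. Put $g_j=2f_j'$ for $j\in D$, and $g_j=-2f_j$ otherwise. Taking $y=l_h$ in \eqref{char} gives $(u_t+\pa u)|_V=Jz+\psi$, where $\psi$ collects the integral terms. Then \eqref{gen} becomes
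\begin{equation}\label{diff}
\mA z=Bg+S\psi-2\Lambda Pu|_V .
\end{equation}
On functions vanishing near $-\infty$, the inverse $\mA^{-1}=\sum_{n\ge0}(SJ)^n$ is a locally finite sum of delays. So \eqref{char}, \eqref{diff} is a Volterra system, solved by the usual iteration. The solution has $z\in L^2(0,T)$, and $(u,u_t)$ is continuous in time with values edgewise in $H^1\times L^2$. Both are bounded by $C\|{\bf f}\|$. We write $W{\bf f}=(u,u_t)(\cdot,T)$.

Let $\Sigma=\{(h,s):T-l_h\le s<T\}$, so that $|\Sigma|=2L$. Define
$$\Phi g=(\mA^{-1}Bg)|_\Sigma,\qquad Q(\phi^1,\phi^2)(h,T-y)=(\phi^2-\phi^1_y)(y).$$
The operator $Q:\mH^1_0\times\mH\to L^2(\Sigma)$ is Fredholm. We identify a schedule with a subset of $[r]\times(0,T)$, so that $|E|=\sum|E_j|$.

\begin{lem}\label{comp}
The map ${\bf f}\mapsto QW{\bf f}-\Phi g$ is bounded into $H^1(\Sigma)$. For an elementary schedule $E$, the space $W\mF(E)$ has finite codimension if and only if $\Phi L^2(E)$ does.
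\end{lem}
Proof: We have $q\in L^2$, $u$ is bounded, and $u_t$ is square integrable in $(x,t)$. By the Cauchy--Schwarz inequality, the integral in \eqref{char} is therefore $H^1$ in $t$ for $y=l_h$, and $H^1$ in $y$ for $t=T$. Also $2u_t|_V=z+Jz+\psi\in L^2$. So the last two terms of \eqref{diff} lie in $H^1(-\infty,T)$ and vanish for $t<0$. These properties are preserved by $\mA^{-1}$, which proves the first claim.

In particular the map is compact into $L^2(\Sigma)$. For elementary $E$, the map ${\bf f}\mapsto g$ from $\mF(E)$ to $L^2(E)$ is Fredholm. Having a range of finite codimension is unaffected by compact perturbations and Fredholm factors. $\Box$

\begin{lem}\label{uniq}
Let $I$ be a schedule of open intervals, and let $I^\eta$ be obtained by shortening each of them by $\eta$ at both ends. Suppose that for some $\eta>0$ these intervals are nonempty and $\Phi L^2(I^\eta)$ has finite codimension. Suppose also that no eigenfunction $\f$ of the uncontrolled problem, with the given $q$ and $\Lambda$, has $\beta_j(\f)=0$ for all $j$. Then $I$ is sufficient.

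The condition on eigenfunctions holds whenever the system is exactly controllable in some time.
\end{lem}
Proof: For small $\eta$ the ranges $W\mF(I^\eta)$ have finite codimension, hence are closed. They increase as $\eta$ decreases, so they all equal one space $\mathcal W$ for $0<\eta\le\eta_1$. Let $U(s)$ be the group of uncontrolled evolution on $\mH^1_0\times\mH$. Delaying a control in $\mF(I^{\eta_1})$ by $s$, $|s|<\eta_1$, applies $U(-s)$ to its final state. Hence $\mathcal W$ is invariant under the group.

Suppose $\mathcal W$ is a proper subspace. Its complex annihilator is finite-dimensional and invariant, so it contains a functional $\ell\ne0$ with $\ell\circ U(s)=e^{\mu s}\ell$. Expanding in eigenfunctions, we find $\ell(\phi^1,\phi^2)=\int_\Omega(\mu\phi^1+\phi^2)\f$, where $\f$ is an eigenfunction with eigenvalue $-\mu^2$. Green's formula gives
$$\ell(W{\bf f})=\sum_j\beta_j(\f)\int_0^Te^{\mu(T-t)}f_j(t)\,dt .$$
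So all $\beta_j(\f)$ vanish, a contradiction. The same formula proves the last assertion. $\Box$

\subsection{The idea on a three-edge star.}

Take $q=0$ on the star considered in \cite{AEL}. The conditions \eqref{v2} hold at the center, $f_1$ acts at the outer end of $e_1$, and the outer ends of $e_2,e_3$ are fixed. Prescribe a compactly supported derivative at the outer end of $e_j$, where $j=2$ or $3$, and keep the other of these two edges at rest. Now solve sidewise, first to the center and then along $e_1$. The resulting motion starts and ends at rest, and its internal control has the form $f_2(t)=a(t+l_j)+a(t-l_j)$, with $a$ arbitrary.

Adding such motions, we can move any piece of $f_2$ by $\pm2l_2$ or $\pm2l_3$. This changes the sign of the piece and modifies $f_1$, but not the state eventually reached. If $l_2/l_3$ is irrational, these shifts generate a dense group. So $f_2$ can be cut into finitely many pieces and moved into any given interval. On a general graph there are no such two-term identities, and Lemma \ref{width} takes their place.

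\subsection{Moving the controls into prescribed intervals.}

Let $\Gamma\cong\Z^\nu$ be the subgroup of $\R$ generated by the lengths. Let $\Gamma_n$ be the set of its elements with coordinates in $[-n,n]^\nu$. Let $\mR$ be the convolution ring of finitely supported real functions on $\Gamma$, acting on signals as combinations of shifts. It is a ring of Laurent polynomials in $\nu$ variables, so it has unique factorization. For $p\ne0$ put
$$\wid p=\max\supp p-\min\supp p .$$
Then $\wid(pp')=\wid p+\wid p'$.

\begin{lem}\label{width}
For every nonzero ideal $\mI\subset\mR$ we have $\inf\{\wid p:0\ne p\in\mI\}=\wid(\gcd\mI)$.
\end{lem}
Proof: Dividing by the greatest common divisor, we may assume that it is $1$ and that $\mI\ne\mR$. Prime ideals of height one are principal, so none contains $\mI$. Thus the algebra $\mR/\mI$ has Krull dimension at most $\nu-2$. By Noether normalization \cite[Ch.~13]{Ei}, it is a finite module over a polynomial ring in at most $\nu-2$ variables. Hence the shifts by elements of $\Gamma_n$ span in it a space of dimension $O(n^{\nu-2})$.

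On the other hand, $\Gamma_n$ consists of $(2n+1)^\nu$ real numbers in an interval of length $O(n)$. Given $\eps>0$, some interval of length $\eps$ contains at least $c_\eps n^{\nu-1}$ of them, with $c_\eps>0$. For large $n$ the corresponding shifts are linearly dependent modulo $\mI$. This gives $0\ne p\in\mI$ with $\wid p\le\eps$. $\Box$

\medskip
The matrix $\mA$ has entries in $\mR$. The extreme terms of $\det\mA$ are $1$ and, up to sign, the delay by $2L$. So $\wid\det\mA=2L$. Let $B_K$ consist of the columns $b_j$, $j\in K$. Let $\Delta_K$ be the greatest common divisor of the maximal minors of $[\mA,B_K]$.

For $\theta\in\mathbb C^N$, let $\mA(\theta)=I-SJ(\theta)$ be obtained by replacing the delay on each edge $e$ by $e^{-i\theta_e}$. A \emph{$\theta$-solution} is a family of solutions of $\f_e''=-\f_e$ whose data at $x=0$ and $x=\theta_e$ satisfy $\f|_V\in Y$ and $\pa\f|_V\in Y^\perp$. Any $\xi\in\mathbb C^{2N}$ is uniquely of the form $\f|_V-i\pa\f|_V$ with vectors $\f|_V,\pa\f|_V$ in the complexifications of $Y,Y^\perp$. Then $S\xi=\f|_V+i\pa\f|_V$, and the equation $\xi=J(\theta)S\xi$ says that these data come from a solution on each edge. Therefore
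\begin{equation}\label{corank}
\operatorname{corank}[\mA(\theta),B_K]=\dim\{\theta\text{-solutions with }\beta_j(\f)=0\text{ for }j\in K\}.
\end{equation}
For $\theta=kl$, where $l=(l_e)$ and $k>0$, this number is $n_K(k)$.

\begin{lem}\label{dens}
The limit \eqref{dK} exists, and $d(K)=\wid\Delta_K$.
\end{lem}
Proof: Put $\hat p(k)=\sum_\gamma p(\gamma)e^{-ik\gamma}$. A nonzero exponential sum $\hat p$ has $X\wid p/(2\pi)+O(1)$ zeros with $0<\operatorname{Re}k<X$, see \cite{La}.

The matrix $J(kl)$ is a strict contraction for $\operatorname{Im}k<0$, and its inverse is one for $\operatorname{Im}k>0$. So the zeros of $\det\mA(kl)$, and those of $\hat\Delta_K$, are real. For real $k_0$ the Neumann series gives $\|\mA((k_0-i\eps)l)^{-1}\|=O(1/\eps)$, so the poles of the inverse are simple. Over the ring of analytic germs at $k_0$, the element $k-k_0$ therefore annihilates the cokernel of $\mA$, and hence that of $[\mA,B_K]$. The Smith form of the latter matrix has only the diagonal entries $1$ and $k-k_0$. For $k_0>0$, the least order of vanishing of its maximal minors is thus $n_K(k_0)$.

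By Lemma \ref{width}, the ideal generated by these minors contains $p\ne0$ with $\wid p<\wid\Delta_K+\eps$. Then $\ord_k\hat\Delta_K\le n_K(k)\le\ord_k\hat p$ for all $k>0$. Sum over $k<X$, let $X\to\infty$, and then let $\eps\to0$. $\Box$

\medskip
We use two kinds of signals on $\R$: compactly supported $L^2$ functions and finitely supported functions. A signal $g$ with values in $\R^r$ is \emph{null} if $Bg=\mA z$ for a signal $z$ of the same kind. A finitely supported null signal is called a \emph{relation}. If $z$ is an $L^2$ signal and $\mA z=0$ for $t\ge T$, then $|z|=|Jz|$ there. Integrating the squares over $t\ge T$ gives $z|_\Sigma=0$. Hence
\begin{equation}\label{null}
\Phi g=0\quad\text{for every null $L^2$ signal $g$ supported in }[0,T].
\end{equation}

Let $p\in\mR^r$ be a relation with $p_j(0)=1$ and $p_i=0$ for $i>j$. Let $O$ be a bounded finite union of intervals, of diameter less than the distance from $0$ to the rest of $\supp p_j$. The \emph{elimination step}
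\begin{equation}\label{step}
g\mapsto g-p*({\bf 1}_O\,g_j)
\end{equation}
makes $g_j$ vanish on $O$, and changes $g_i$ only on $O+\supp p_i$. A finite composition $\Pi$ of such steps is called a \emph{reduction}. It is linear, it acts on both kinds of signals, and $g-\Pi g$ is always null. There is a finite set $F\subset\Gamma$ such that the value $g_j(t)$ influences $(\Pi g)_i(s)$ only for $i\le j$ and $s\in t+F$.

\begin{lem}\label{win}
Put $t_j=d([j-1])-d([j])$. Then $t_j$ is the infimum of $\wid p_j$ over the relations $p\in\mR^r$ whose last nonzero component is $p_j$. Given intervals with $|I_j|>t_j$ and a bounded set of times, there is a reduction that sends every signal supported in that set to a signal with $g_j=0$ outside $I_j$ for all $j$.
\end{lem}
Proof: Let $\mM_j$ be the cokernel of $[\mA,B_{[j]}]$ over $\mR$. It is annihilated by $\det\mA$. The components $p_j$ in question are the nonzero elements of the annihilator $\mI_j$ of $b_j$ in $\mM_{j-1}$. We have an exact sequence
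$$0\to\mR/\mI_j\to\mM_{j-1}\to\mM_j\to0 .$$
Localize it at a prime element of $\mR$, which gives a discrete valuation ring. By the Smith form, the lengths of the three modules are the exponents of this prime in $\gcd\mI_j$, $\Delta_{[j-1]}$ and $\Delta_{[j]}$. Length is additive, so $\gcd\mI_j=\Delta_{[j-1]}/\Delta_{[j]}$ up to a unit. Lemmas \ref{width} and \ref{dens} give the first claim.

For the second, treat $j=r,r-1,\dots,1$ in turn. Choose a relation as above with $\wid p_j<|I_j|$, and normalize it so that $\max\supp p_j=0$. A step \eqref{step} with a short interval $O$ then clears $g_j$ on $O$ and alters it elsewhere only to the left of $O$. Finitely many such steps, taken from right to left, clear $g_j$ to the right of $I_j$.

Now normalize so that $\min\supp p_j=0$, and clear $g_j$ to the left of $I_j$ in the same way. Since $\wid p_j<|I_j|$, nothing reappears to the right of $I_j$. The components with $i>j$ are not touched, and those with $i<j$ stay supported in a fixed bounded set. $\Box$

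\subsection{Proofs of Theorems \ref{thm2} and \ref{thm3}.}

Call a subset of $[r]\times\R$ \emph{independent} if it supports no nonzero relation. Define
$$\rho_T(K)=\sup\{|A|:\ A\subset K\times(0,T)\text{ is measurable and independent}\}.$$

{\bf Step 1.} In this step we prove \eqref{rho}. For a measurable set $A$ and finite sets $G,F\subset\Gamma$, $F\ne\emptyset$,
\begin{equation}\label{fol}
\int_\R\#\{(j,s)\in A:s\in t+G\}\,dt=|A|\,\#G,\qquad \lim_{n\to\infty}\frac{\#(\Gamma_n+F)}{\#\Gamma_n}=1 .
\end{equation}
Suppose an injective linear map sends finitely supported functions on $A$ to functions on a measurable set $E$, and shifts times only by elements of $F$. Then $A$ has at most as many points over $t+\Gamma_n$ as $E$ has over $t+\Gamma_n+F$. By \eqref{fol}, $|A|\le|E|$.

We apply this twice, with $A$ independent. First, a reduction is injective on finitely supported functions on $A$, because $\Pi p=0$ makes $p=p-\Pi p$ a relation. Consequently
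\begin{equation}\label{upper}
\rho_T(K)\le|E|\quad\text{if a reduction sends all signals on $K\times(0,T)$ to signals on $E$.}
\end{equation}
Second, $\Phi$ is injective on such functions when $A\subset[r]\times(0,T)$. Indeed, if $z=\mA^{-1}Bp$ vanishes on $\Sigma$, the recursion $z=SJz$ shows that it vanishes for $t\ge T$. So $p$ is a relation. It follows that $\rho_T([r])\le2L$.

The restriction of a relation to a coset of $\Gamma$ is a relation, and so is any translate. By Lemma \ref{win}, the intervals $(0,\min(T,t_j))$ therefore form an independent set. With \eqref{upper} and the second part of that lemma we get
$$\sum_{j\le m}\min(T,t_j)\le\rho_T([m])\le\sum_{j\le m}t_j=2L-d([m]).$$
Also $\rho_T(\{1\})\le T$ and $t_j\le2L$. Since the controls can be renumbered, \eqref{rho} follows.

\medskip
{\bf Step 2.} We show that for every $\eps>0$ some reduction sends all signals on $[r]\times(0,T)$ to signals on an elementary schedule $E$ with
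\begin{equation}\label{greedy}
\rho_T([m])\le\sum_{j\le m}|E_j|<\rho_T([m])+\eps,\qquad m=1,\dots,r.
\end{equation}
A minimal support of a nonzero relation lies over one coset of $\Gamma$. Up to translation there are countably many such supports. List them, and for each choose a relation $p$ normalized as in \eqref{step}, with last nonzero component $p_j$.

Start with $E^0=[r]\times(0,T)$. To process the $n$-th relation, divide $(0,T)$ into finitely many intervals short enough for \eqref{step}. For each of them in turn, let $O$ be the set of its points $t$ for which $t+\supp p$ lies in the current schedule. Apply \eqref{step}, and delete $\{j\}\times O$ from the schedule. Signals on the old schedule are sent to signals on the new one. The resulting schedule $E^n$ is elementary and contains no translate of $\supp p$.

The intersection of the decreasing sets $E^n$ is independent. Hence $\lim_n\sum_{j\le m}|E^n_j|\le\rho_T([m])$. The left inequality in \eqref{greedy} holds for each $n$ by \eqref{upper}, since reductions never raise the index. So $E=E^n$ works for large $n$.

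\medskip
{\bf Step 3.} We prove part b) of Theorem \ref{thm2}. Write
$$(\mA^{-1}Bg)_h(s)=\sum_{j,\gamma}c_{hj}(\gamma)g_j(s-\gamma).$$
Consider a finite set $X$ of pairs $(h,\gamma)$ and a finite set $Z$ of pairs $(j,\gamma')$, with $\gamma,\gamma'\in\Gamma$ and $\#X>\#Z$. For each such $(X,Z)$ fix $0\ne a\in\R^X$ with
\begin{equation}\label{left}
\sum_{(h,\gamma)\in X}a_{h\gamma}\,c_{hj}(\gamma-\gamma')=0\qquad\text{for all }(j,\gamma')\in Z.
\end{equation}
This gives countably many vectors $a$.

Let $\xi_h$ be independent Brownian motions on $[-l_h,0]$. Put $\zeta_a(t)=\sum a_{h\gamma}\xi_h(t+\gamma)$ on the interval where all terms are defined. For small $s>0$, the increment $\zeta_a(t+s)-\zeta_a(t)$ is Gaussian with variance $|a|^2s$. So the measure $m(s)$ of the set
$$\{t:\ |\zeta_a(t+s)-\zeta_a(t)|\le s^{3/4}\}$$
has expectation $O(s^{1/4})$, and $m(2^{-n})\to0$ almost surely. Fix paths for which this holds for every $a$.

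Then no $\zeta_a$ agrees with an $H^1$ function on a set $O$ of positive measure. Indeed, the increment of an $H^1$ function exceeds $s^{3/4}$ in modulus only on a set of measure at most $Cs^{1/2}$, and $|O\cap(O-s)|\to|O|$. Agreement on $O$ would thus give $\liminf_{s\to0}m(s)\ge|O|$.

Choose $\phi=(\phi^1,\phi^2)$ with $(Q\phi)(h,s)=\xi_h(s-T)+{\rm const}_h$. The constants can be chosen so that $\phi^1$ vanishes at both ends of each edge. Then $\phi\in\mH^1_0\times\mH$, and $\phi$ does not depend on $T$. We claim that for $g\in L^2([r]\times(0,T))$,
\begin{equation}\label{need}
Q\phi-\Phi g\in H^1(\Sigma)\quad\text{implies}\quad|\{g\ne0\}|\ge2L .
\end{equation}
Suppose $E=\{g\ne0\}$ has measure less than $2L$. Let $F$ be the finite set consisting of $0$ and those $\gamma\in[0,T]$ with some $c_{hj}(\gamma)\ne0$. Put
$$X_t=\{(h,\gamma):\gamma\in\Gamma_n,\ (h,t+\gamma)\in\Sigma\},\qquad Z_t=\{(j,\gamma'):\gamma'\in\Gamma_n-F,\ (j,t+\gamma')\in E\}.$$
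By \eqref{fol}, for large $n$ we have $\#X_t>\#Z_t$ on a set of $t$ of positive measure. There are finitely many possible pairs, so $(X_t,Z_t)$ equals one pair $(X,Z)$ on a set of positive measure. On that set \eqref{left} gives $\sum a_{h\gamma}(\Phi g)_h(t+\gamma)=0$. Hence $\zeta_a(t-T)$ agrees there with an $H^1$ function. This contradiction proves \eqref{need}.

Now let $W{\bf f}=\phi$, with working times $\tau_j$. Note that $g_j=0$ a.e.\ on $\{f_j=0\}$. Number the controls so that $[r]\setminus K$ comes first, and apply the reduction of Step 2 to the part of $g$ with these indices. By \eqref{null} this does not change $\Phi g$. Lemma \ref{comp} and \eqref{need} give
$$2L\le\sum_{j\in K}\tau_j+\rho_T([r]\setminus K)+\eps .$$
This proves b). The case $K=\emptyset$, together with Step 1, shows that
\begin{equation}\label{full}
\rho_T([r])=2L\quad\text{if the system is exactly controllable in time }T.
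\end{equation}

{\bf Step 4.} We prove part a). For each ordering $\pi$ of the controls, let $v^\pi$ be the vector whose coordinates, in that ordering, are $\rho_T([j])-\rho_T([j-1])$. Choose $\eps>0$ so that $\tau'_j=\tau_j-3\eps$ still satisfy \eqref{poly}.

We claim that $\tau'\ge\sum\lambda_\pi v^\pi$ coordinatewise for some convex combination. Otherwise the separation theorem gives $w\ge0$ with $w\cdot\tau'<w\cdot v^\pi$ for all $\pi$. Take the ordering with $w_1\le\dots\le w_r$, and put $w_0=0$. By \eqref{poly} and \eqref{full},
$$w\cdot\tau'=\sum_j(w_j-w_{j-1})\sum_{i\ge j}\tau'_i\ \ge\ \sum_j(w_j-w_{j-1})\big(\rho_T([r])-\rho_T([j-1])\big)=w\cdot v^\pi,$$
a contradiction.

Step 2 gives reductions $\Pi_\pi$ onto elementary schedules with $|E^\pi_j|<v^\pi_j+\eps$. Let $F$ be a finite set containing all their shifts, and let $\eta>0$. By Dirichlet's theorem there are arbitrarily large $n$ with $\dist(n\gamma,\Z)<\eta$ for all $\gamma\in F$. Divide $\R/\Z$ into arcs $\alpha_\pi$ of lengths $\lambda_\pi$, and put
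$$\Pi g=\sum_\pi\Pi_\pi\big({\bf 1}_{\{nt\in\alpha_\pi\}}\,g\big),\qquad E_j=\bigcup_\pi\{t\in E_j^\pi:\dist(nt,\alpha_\pi)\le\eta\}.$$
For $g$ supported in $(0,T)$, the signal $\Pi g$ vanishes outside $E$, and $g-\Pi g$ is null. As $n\to\infty$,
$$|E_j|\le\sum_\pi(\lambda_\pi+2\eta)|E^\pi_j|+o(1).$$
So $|E_j|<\tau_j-\eps$ for small $\eta$ and large $n$.

By \eqref{null}, $\Phi L^2(E)$ is the whole range of $\Phi$. By Lemma \ref{comp}, $W\mF(E)$ has finite codimension, say $M$. Suppose $M>0$. By a partition of unity, every control is a finite sum of controls with one nonzero component, supported in an interval shorter than $\eps/M$. Since $W$ is onto, the images of $M$ such controls span a complement of $W\mF(E)$. Adding their intervals to $E$ gives the required schedule. Theorem \ref{thm2} is proved. $\Box$

\medskip
{\bf Step 5.} We prove Theorem \ref{thm3}. The uncontrolled evolution is a group, so the sufficiency of a schedule is unchanged when $T$ is increased. We may thus assume that $T>2L$ and that the system is exactly controllable in time $T$. By \eqref{rho} and \eqref{full}, $d([r])=0$, so $\sum t_j=2L$. Lemma \ref{win} gives $t_j\ge0$.

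For small $\eta$ we still have $|I_j^\eta|>t_j$. By Lemma \ref{win} and \eqref{null}, $\Phi L^2(I^\eta)$ is the whole range of $\Phi$, which has finite codimension by Lemma \ref{comp}. Lemma \ref{uniq} shows that $I$ is sufficient. The statement for $T<2L$ is Theorem \ref{thm2} b) with $K=[r]$. $\Box$

\subsection{Proof of Theorem \ref{thm4}.}

a) Let $\f$ be either an eigenfunction, with any potential, or a $\theta$-solution. Suppose all $\beta_j(\f)$ vanish. At $v_1$ the common derivative vanishes, and so do all values but one. The values sum to zero, so all Cauchy data at $v_1$ vanish.

Suppose $\f=0$ on the edges joining $v_i$ to earlier vertices. There is at least one such edge, so the common derivative at $v_i$ is zero, or the common value if $v_i$ is a KN vertex. The edge controls and the sum condition then show that all Cauchy data at $v_i$ vanish. By induction $\f=0$.

By \eqref{corank} and the Nullstellensatz, the maximal minors of $[\mA,B]$ generate $\mR$. By Cramer's rule this matrix has a right inverse over $\mR$. Let $T>2L$ and $\xi\in L^2(\Sigma)$, extended by zero. Using the right inverse, write
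$${\bf 1}_{(0,T)}\mA\xi=Bg+\mA z$$
with $L^2$ signals $g,z$. Since $t_j\le2L$, Lemma \ref{win} allows us to take $g$ supported in $(0,T)$. Then $\mA z=0$ for $t\ge T$, so $z|_\Sigma=0$ and $\Phi g=\xi$.

Thus $\Phi$ is onto for every $T>2L$. The recursion $z=SJz$ is reversible, so $\Phi$ remains onto when $(0,T)$ is slightly shortened at both ends. Lemma \ref{uniq} finishes the proof.

b) We use \cite[Theorem 3.6]{BL} in the following form. On a connected graph with $q=0$ and KN conditions, without loops or vertices of degree two, there is a residual set of length vectors for which no eigenfunction vanishes at a vertex.

For rationally independent lengths, the delays on the edges are independent variables of $\mR$. Suppose $d(\{1\})>0$. Then $\Delta_{\{1\}}$ is not a monomial, and $[\mA(\theta),b_1]$ loses rank at all its zeros.

Let $S_0$ be the matrix $S$ for KN conditions at every vertex. Let $\mathcal E$ be diagonal, with entries $i$ at delta-prime vertices and $1$ at the others. Then $\mathcal E$ commutes with $S_0$ and $S=\mathcal E^2S_0$, so
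$$\mathcal E^{-1}\mA(\theta)\mathcal E=I-S_0\,\mathcal EJ(\theta)\mathcal E=I-S_0J(\theta+\theta^0)$$
with a fixed $\theta^0$. Hence there is a Laurent polynomial in the $e^{-i\theta_e}$, not a monomial, at whose zeros $[I-S_0J(\theta),b_1]$ loses rank.

For \emph{every} rationally independent length vector $l'$, its restriction to $\theta=kl'$ is an exponential sum with at least two terms. So it has a zero $k\ne0$. The vector $b_1$ is constant on the ends at $v_1$ and zero elsewhere. By \eqref{corank}, the KN graph with lengths $l'$ therefore has an eigenfunction vanishing at $v_1$. Such $l'$ form a residual set, which contradicts \cite{BL}.

So $d(\{1\})=0$. Then $t_1=2L$ and $t_j=0$ for $j>1$, and Theorem \ref{thm3} applies. $\Box$

\subsection{Proof of Theorem \ref{thm1}.}

{\bf Step 1.} For completeness we prove exact controllability for $T>2T_*$, which is due to \cite{AEL}. The controls are placed as in Theorem \ref{thm4} a), so the eigenfunction condition of Lemma \ref{uniq} holds. It is enough to show that $\Phi$ is onto for $T=2T_*$.

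Extend $\xi\in L^2(\Sigma)$ to a solution of $\mA\xi=0$ on $\R$. Since $S$ is orthogonal,
$$\langle\Phi g,\xi\rangle=\int_0^TBg\cdot\xi\,dt .$$
The signal $\xi$ describes the derivatives $(w_t,w_x)$ of a free wave with $q=0$. We must bound its energy by the $L^2$ norms of $b_1\cdot\xi=-\pa w_1(v_1,t)$ and $b_2\cdot\xi=\pa_tw_2(v_2,t)$. Shift the time interval to $(-T_*,T_*)$.

By d'Alembert's formula, the first observation bounds the energy on $e_1$ at $t=0$. It also bounds both derivatives of $w_1$ at $v_2$ for $|t|<\max(l_2,l_3)$. The second observation and the vertex conditions then bound both derivatives of $w_2$ and $w_3$ there. This bounds the energy on $e_2,e_3$ at $t=0$. Subtracting the wave with these data on $e_1,e_2,e_3$, we may assume that the data at $t=0$ are supported on $e_4$.

Let $a(t)$, $0<t<l_4$, be the signal arriving at $v_3$ from $e_4$, extended by zero to $t<0$. For $t<l_4$,
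$$\pa_tw_2\big(v_2,t+\min(l_2,l_3)\big)=\kappa_0a(t)+\sum_{\gamma>0}\kappa_\gamma a(t-\gamma),$$
where the sum is finite. The transmission coefficient at $v_3$ is $-2/3$. Signals arriving at $v_2$ along $e_2$ and $e_3$ enter $\pa_tw_2$ with weights $2/3$ and $-1/3$. So $\kappa_0$ equals $2/9$, $-2/9$ or $-4/9$ according as $l_2>l_3$, $l_2=l_3$ or $l_2<l_3$. In each case $a$ is recovered boundedly in finitely many steps. Negative times give the other travelling wave on $e_4$.

Theorems \ref{thm2} and \ref{thm3} now give a), b), c) with $d(\{1\})$ in place of $\tau_2^*$. Indeed, by \eqref{rho} the conditions \eqref{poly} read
$$\tau_1+\tau_2>2L,\qquad \tau_1>\max\{2L-T,d(\{2\})\},\qquad \tau_2>\max\{2L-T,d(\{1\})\}.$$
When $\tau_1,\tau_2\le T$, the bounds by $2L-T$ follow from the first inequality.

\medskip
{\bf Step 2.} We compute $d(\{1\})$. Put $\theta_j=kl_j$; congruences are modulo $2\pi$. A mode with $\beta_1(\f)=0$ vanishes on $e_1$. Up to a factor it is
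$$\f_2=\cos kx,\qquad \f_3=-\cos kx,\qquad \f_4=a\sin k(l_4-x),$$
with $x$ measured from $v_2$ on the ring and from $v_3$ on $e_4$. So $n_{\{1\}}(k)\le1$. Eliminating $a$ from \eqref{v3}, we see that the mode exists exactly when
$$\sin\theta_2+\sin\theta_3=0,\qquad(\cos\theta_2-\cos\theta_3)\cos\theta_4=\sin\theta_2\sin\theta_4 .$$
The first equation leaves two cases.

Case 1: $\theta_2+\theta_3\equiv0$. The second equation is $\sin\theta_2\sin\theta_4=0$. Its solutions form the union of
$$Z_1=\{k:\ kc\equiv2kl_2\equiv0\},\qquad Z_2=\{k:\ kc\equiv2kl_4\equiv0\}.$$

Case 2: $\theta_2-\theta_3\equiv\pi$. Then $l_2\ne l_3$ and $k=(2n+1)\pi/(l_2-l_3)$. The second equation becomes
\begin{equation}\label{cos}
3\cos\big((2n+1)\pi\alpha_+\big)+\cos\big((2n+1)\pi\alpha_-\big)=0,\qquad\alpha_\pm=\frac{l_2\pm l_4}{l_2-l_3}.
\end{equation}
Finitely many solutions do not affect the density, so suppose there are infinitely many. By the Skolem--Mahler--Lech theorem \cite{Le}, a complex linear recurrence sequence with infinitely many zeros vanishes on an arithmetic progression. On such a progression the first cosine is at most $1/3$ in modulus, so $\alpha_+$ is rational. The second cosine then takes finitely many values there, so $\alpha_-$ is rational too.

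Twice each cosine is now an algebraic integer with all conjugates in $[-2,2]$. At any solution of \eqref{cos}, all conjugates of the first of these integers have modulus at most $2/3$, so it is zero. Both cosines therefore vanish, which means $\cos\theta_2\cos\theta_4=\sin\theta_2\sin\theta_4=0$. If $\cos\theta_2=\sin\theta_4=0$, then $k\in Z_2$. The other possibility, $\sin\theta_2=\cos\theta_4=0$, gives exactly the set
$$Z_3=\{k:\ 2kl_2\equiv0,\ kc\equiv2kl_4\equiv\pi\},$$
which is disjoint from $Z_1\cup Z_2$.

In the normalization of \eqref{dK}, the set $\{k:ka_1\equiv\dots\equiv ka_m\equiv0\}$ has density $\gcd(a_1,\dots,a_m)$. Moreover
$$Z_3\cup(Z_1\cap Z_2)=\{k:\ 2kc\equiv2kl_2\equiv k(c+2l_4)\equiv0\}.$$
Inclusion and exclusion show that $d(\{1\})$ is the number \eqref{tau2}. The set $Z_1$ has positive density exactly when $l_2/l_3$ is rational, and $Z_2$ exactly when $l_4/c$ is rational. The set $Z_3$ is empty when $l_2/l_3$ is irrational. This proves the first claim in d).

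\medskip
{\bf Step 3.} Let the lengths be rationally independent. A nonzero $\theta$-solution with $\f_2(v_2)=0$ is a multiple of one with
$$\f_1=-\sin(\theta_1-x),\qquad\f_2=\cos\theta_1\sin x,\qquad\f_3=\sin(x+\theta_1),$$
where $x$ is measured from $v_2$. The conditions at $v_3$ and $v_4$ force $F_1=F_2=0$, where
$$F_1=\cos\theta_1\cos\theta_2-\cos(\theta_1+\theta_3),$$
$$F_2=\cos(\theta_1+\theta_3)\sin\theta_4+\big(\cos\theta_1\sin\theta_2+\sin(\theta_1+\theta_3)\big)\cos\theta_4 .$$
By \eqref{corank} and the Nullstellensatz, an irreducible complex factor of $\Delta_{\{2\}}$ would divide both $F_1$ and $F_2$. As a divisor of $F_1$, it is independent of $\theta_4$ up to a unit. So it divides the coefficients of $\sin\theta_4$ and $\cos\theta_4$ in $F_2$. As a divisor of $\cos(\theta_1+\theta_3)$ it is independent of $\theta_2$, so it also divides $\sin(\theta_1+\theta_3)$. This is impossible. Hence $\Delta_{\{2\}}$ is a unit and $\tau_1^*=0$. Theorem \ref{thm1} is proved. $\Box$

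\medskip
{\bf Remark 1.} Even when $\tau_2^*=0$, the internal control cannot be omitted. By Dirichlet's theorem there are $k\to\infty$ with $kl_2,kl_3\to0$ modulo $2\pi$. Take $w_2=k^{-1}e^{ikt}\cos kx$, $w_3=-k^{-1}e^{ikt}\cos kx$ and $w_1=w_4=0$. The corresponding signals $\xi^k$ satisfy $\mA\xi^k=o(1)$ uniformly and $b_1\cdot\xi^k=0$. Hence $\langle\Phi(g_1,0),\xi^k\rangle=o(1)\|g_1\|$. In $L^2(\Sigma)$ these signals have constant norm and tend weakly to zero. So the range of $g_1\mapsto\Phi(g_1,0)$ has infinite codimension for every $T$, and Lemma \ref{comp} applies.

\medskip
{\bf Remark 2.} The inequality $T>2T_*$ cannot be replaced by $T\ge2T_*$ for all lengths. Let all $l_j=1$ and $T=2T_*=4$. Then $\Phi$ acts on $L^2(0,1)^8$ as a constant $8\times8$ matrix, which is invertible by Step 1. The map ${\bf f}\mapsto g$ has index $-1$, and $Q$ has index $N-\dim Y^\perp=0$. By Lemma \ref{comp}, $W$ has index $-1$ and is not onto.

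\end{document}
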